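\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wv}{w_{\mathrm{vis}}}
\newcommand{\wh}{w_{\mathrm{hid}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{Beyond the Teaching Risk:\\ Sharp Guarantees for Teaching Inverse Reinforcement Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who matches an expert's feature expectations in an incomplete
worldview may perform much worse than the expert. Haug, Tschiatschek and
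Singla bounded the gap by $\varepsilon/\sigma+\rho\Delta$. Here
$\varepsilon$ is the matching error, $\sigma$ is the least positive
singular value of the worldview, $\rho$ is the \emph{teaching risk}, and
$\Delta$ is the diameter of the set of feature expectations. We improve
this guarantee in two ways. First, for a typical reward and worldview and
an optimal expert, $\rho\Delta$ can be replaced by $\rho^2$ times the mean
width of that set. This holds in every environment, and the constant is
sharp. Second, for every reward and worldview, a teacher who reveals $m$ of
the $k$ features can replace $\Delta$ by a quantity of order
\[
 \frac{\gamma}{1-\gamma}\cdot\frac1m
 \sqrt{d\,\frac{\log(en/m)}{\log(ed/m)}}+\varepsilon\sqrt{\frac km},
 \qquad d=\min\{n,k\},
\]
where $n$ is the number of states, $\gamma$ is the discount factor, and
feature vectors have norm at most one. A lower bound against all choices of
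features and demonstrations determines the minimax loss up to absolute
constants for $m\le d/16$. With polynomially many states and exact
matching, $O(\sqrt k)$ features achieve any fixed accuracy, whereas
minimizing the teaching risk can require more than $k/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Demonstrations allow a \emph{teacher} to communicate a task whose reward
function is hard to write down. Many algorithms for inverse reinforcement
learning (IRL) let the \emph{learner} search for a policy whose feature
expectations are close to the demonstrated ones \cite{AN,Zie}. If the
reward is linear in the matched features, the learner then performs almost
as well as the teacher.

This argument fails when the learner lacks some of the relevant features,
as a robot with too few sensors does. Haug, Tschiatschek and Singla
\cite{HTS} model such a learner by a linear map, her \emph{worldview}.
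Their main theorem bounds her loss in terms of the \emph{teaching risk},
the length of the part of the reward vector that she cannot see. They also
propose to teach additional features so as to reduce this risk greedily.

Two questions remain. The experiments in \cite{HTS} show that learners with
random worldviews often do far better than the theorem predicts, so one
would like to know the right bound for typical instances. Moreover, making
the teaching risk small can require teaching almost every feature, so one
would like to know how many features a good guarantee really needs.

In this paper we answer both questions. Our contributions are as follows.
\begin{enumerate}
\item We show that, on average over the orientation of the reward and the
worldview, the loss is quadratic in the teaching risk and scales with the
mean width instead of the diameter. We find the best constant and prove a
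tail bound (Theorem~\ref{thm:typical}).
\item As our main result, we replace the diameter in the bound of
\cite{HTS} by a quantity that, under exact matching, decays like
$\sqrt d/m$ in the number $m$ of taught features, up to an explicit ratio
of logarithms. This holds for every reward, worldview and demonstrated
policy, and the features can be found efficiently
(Theorem~\ref{thm:upper}).
\item We prove a matching lower bound, which also applies to teachers who
tailor their demonstrations to the learner (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:minimax}).
\end{enumerate}

\section{Related Work}\label{sec:related}

The closest work is \cite{HTS}, whose model we adopt. Other work on
teaching IRL agents selects informative demonstrations \cite{CL,BN}, adapts
them to the learner's constraints \cite{Tsc}, or selects environments and
types of feedback \cite{Lar}. There are also results on mismatched dynamics
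\cite{Via}, misspecified behavioural models \cite{SA} and statistical rates
\cite{SK}. These address different questions. To our knowledge, Theorem~1
of \cite{HTS} has remained the best guarantee for an arbitrary
feature-matching learner under worldview mismatch.

Our starting point, Proposition~\ref{prop:dual}, is an instance of the
standard duality of optimal recovery \cite{Don}, and we claim no novelty
for it. Mean widths are a classical way to control random sections of
convex bodies \cite{PT}. Those estimates concern the diameter of a section.
Theorem~\ref{thm:typical} concerns the loss of reward on the section
through the optimum, which is why a factor $\rho^2$ appears. Its tail bound
uses the rotation argument of Maurey and Pisier \cite{Pis}.

Theorem~\ref{thm:upper} rests on a sparse approximation of the reward.
Approximations with error decaying like $1/m$ are known from discrepancy
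theory \cite{DNTT,RR}. For coordinate features, the bounds in \cite{RR}
give error $O(\sqrt{n\log n}/m)$, and repeated halving with Gluskin's
partial colouring theorem \cite{Glu} leads to
$O(\sqrt{k\log(en/m)}/m)$. The optimal order has a further factor
$\log(ed/m)$ in the denominator under the root. We attain it together with
the optimal norm of the coefficients, which governs the sensitivity to
matching errors.

That proof borrows several ideas. Spectral sparsification \cite{BSS} was
used for feature selection in \cite{PMD}, and enlarging the subspace to
control the weights resembles a device in \cite{BSU}. Our comparison of a
biased coin with a Gaussian is a convex-order form of an estimate of Kearns
and Saul \cite{KS}. Projecting a random point onto a convex set of large
Gaussian measure is in the spirit of \cite{Rot}, and our estimate of the
distance is closely related to the localized widths in \cite{Bel}.

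\section{The Model}\label{sec:model}

\paragraph{Basic definitions.}
Consider a Markov decision process (MDP) with a set $S$ of $n$ states,
finitely many actions, a fixed initial distribution and discount factor
$\gamma\in(0,1)$. The reward is $R(s)=\ip{w^*}{\phi(s)}$, where
$\phi\colon S\to\R^k$ and $\|w^*\|=1$. Norms are Euclidean or operator
norms, except that $\|z\|_0$ counts nonzero entries. Logarithms are
natural. We scale the features so that $\|\phi(s)\|\le1$.

A stationary randomized policy $\pi$ has feature expectations
$\mu(\pi)=\E\sum_{t\ge0}\gamma^t\phi(s_t)$ and performance
$R(\pi)=\ip{w^*}{\mu(\pi)}$. We write $\pi^*$ for an optimal policy. The
set $K$ of all $\mu(\pi)$ is a linear image of the polytope of occupancy
measures \cite{Put}, so it is compact and convex. Put
\[
 \Delta=\diam K,\qquad H=\frac{\gamma}{1-\gamma},\qquad d=\min\{n,k\}.
\]
The term $t=0$ of $\mu(\pi)$ does not depend on $\pi$. Hence
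\begin{equation}\label{eq:state}
 |\ip{z}{x-x'}|\le 2H\max_{s\in S}|\ip{z}{\phi(s)}|
 \qquad(x,x'\in K,\ z\in\R^k),
\end{equation}
and in particular $\Delta\le2H$.

\paragraph{Problem formulation.}
The learner $L$ has a worldview $A^L\in\R^{\ell\times k}$ and observes
$A^L\phi(s)$. The teacher $T$ demonstrates a policy $\pi^T$. All we know
about the learner's response $\pi^L$ is that it \emph{matches} $\pi^T$:
\[
 \|A^L(\mu(\pi^T)-\mu(\pi^L))\|\le\varepsilon .
\]
Write $w^*=\wv+\wh$ with $\wh\in\ker A^L$ and $\wv\perp\ker A^L$. The
teaching risk is $\rho=\|\wh\|$. Let $\sigma=\sigma(A^L)$ be the least
positive singular value of $A^L$, with $\sigma(0)=\infty$. There is a
vector $u_0$ such that
\begin{equation}\label{eq:u0}
 (A^L)^\top u_0=\wv,\qquad \|u_0\|\le\sqrt{1-\rho^2}/\sigma .
\end{equation}
In this notation, and with non-strict inequalities, Theorem~1 of \cite{HTS}
reads
\begin{equation}\label{eq:HTS}
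 |R(\pi^T)-R(\pi^L)|\le\frac{\varepsilon}{\sigma}+\rho\,\Delta .
\end{equation}

\paragraph{Challenges in improving the bound.}
Given \emph{outcomes} $x_1,\dots,x_r$ in the unit ball, define a
\emph{selection MDP} as follows. It starts in a state with feature vector
$0$, from which action $i$ leads to an absorbing state with feature vector
$x_i$. Then $K=H\conv\{x_1,\dots,x_r\}$.

With the two outcomes $\pm\wh$, the learner cannot distinguish any two
policies, and \eqref{eq:HTS} is attained at $\varepsilon=0$. So the term
$\rho\Delta$ cannot be reduced for all worldviews at once. This example
aligns the environment with the learner's blind spot. We show that such an
alignment is atypical, and that a teacher can always break it with few
features.

\section{Teaching Risk and the Actual Gap}\label{sec:risk}

\paragraph{Definition of the gap.}
Let $G(\pi^T)$ be the maximum of $R(\pi^T)-R(\pi^L)$ over all $\pi^L$ that
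match $\pi^T$. It has the following exact description. All proofs are in
the Appendix.

\begin{proposition}\label{prop:dual}
For every policy $\pi^T$ and every $\varepsilon\ge0$,
\[
 G(\pi^T)=\inf_{u\in\R^\ell}\Big\{\varepsilon\|u\|
 +\max_{x\in K}\ip{(A^L)^\top u-w^*}{x-\mu(\pi^T)}\Big\}.
\]
\end{proposition}

Each $u$ thus certifies a bound, and the learner need not know $u$. The
choice $u=u_0$, which projects the reward onto the learner's view, gives
\eqref{eq:HTS}. Both of our improvements use longer certificates.

\paragraph{Significance of the teaching risk for typical worldviews.}
The \emph{mean width} of $K$ is
\[
 W=\E\Big[\max_{x\in K}\ip{w}{x}-\min_{x\in K}\ip{w}{x}\Big],
\]
where $w$ is uniform on the unit sphere. It is the average difference in
performance between the best and the worst policy. Clearly $W\le\Delta$.
The standard bound on a maximum of $n$ subgaussian variables also gives
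$W\le2H\sqrt{2\log(n)/k}$.

\begin{theorem}\label{thm:typical}
Let $k\ge2$, and fix any dynamics and feature map. Fix a worldview $A_0$
and a unit vector $w_0$ with teaching risk $\rho$, and let
$\sigma=\sigma(A_0)$. Let $A^L=A_0O^\top$ and $w^*=Ow_0$, where $O$ is a
uniformly random orthogonal matrix. Then
\[
 \E\,G(\pi^*)\le 2\sqrt{1-\rho^2}\,\frac{\varepsilon}{\sigma}+\rho^2W .
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
 G(\pi^*)\le 2\sqrt{1-\rho^2}\,\frac{\varepsilon}{\sigma}+\rho^2W
 +12\rho\Delta\sqrt{\frac{2\log(1/\delta)}{k-1}} .
\]
For $\varepsilon=0$ and every $k,A_0,w_0$, the supremum of
$\E\,G(\pi^*)/W$ over finite MDPs with $W>0$ equals $\rho^2$.
\end{theorem}

The rotation changes neither $\rho$ nor $\sigma$, so \eqref{eq:HTS} gives
the same bound for all these instances. At the price of a factor of at most
two in the matching term, Theorem~\ref{thm:typical} improves the risk term
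by the factor $\rho W/\Delta$ on average.

The theorem covers a uniformly random reward together with an independent
Gaussian worldview, conditionally on $\rho$ and $\sigma$. This is a
rotation-invariant version of the first experiment in \cite{HTS}. Under
exact matching, it says that even the worst matching learner keeps a
fraction $1-\rho^2$ of the teacher's expected advantage over the worst
policy. In contrast, when $\Delta$ is of order $H$, the bound
\eqref{eq:HTS} exceeds this whole advantage already for $\rho$ of order
$\sqrt{\log(n)/k}$.

\section{Teaching}\label{sec:teaching}

\paragraph{Teachable features.}
We return to arbitrary rewards and worldviews. As in \cite{HTS}, the
teacher knows the MDP and $A^L$, and may append rows to $A^L$ from a finite
set $\cF=\{f_1,\dots,f_N\}\subset\R^k$. Let $A^L_J$ be the worldview after
teaching $\{f_i:i\in J\}$. The symbols $\rho$ and $\sigma$ always refer to
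the \emph{initial} worldview.

We assume that $\cF$ spans $\R^k$. Let $F$ be the matrix with rows $f_i$,
and let $\kappa=\|F\|/\sigma(F)$ be its condition number. The basic case is
that of \emph{coordinate features}, where $F$ is the identity, $N=k$ and
$\kappa=\sigma(F)=1$.

\paragraph{The guarantee.}
For an integer budget $1\le m\le d$, define
\[
 \Psi=\frac1m\sqrt{d\,\frac{\log(en/m)}{\log(ed/m)}} .
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Given
$\phi,w^*,A^L,\cF$ and $m$, Algorithm~\ref{alg} returns a set $J$ with
$|J|\le m$ such that
$\|A^L_J(\mu(\pi^T)-\mu(\pi^L))\|\le\varepsilon$ implies
\[
 |R(\pi^T)-R(\pi^L)|\le
 \sqrt{1-\rho^2}\,\frac{\varepsilon}{\sigma}
 +\rho\cdot\min\bigg\{\Delta,\;
 C\kappa H\Psi+\frac{C\varepsilon}{\sigma(F)}\sqrt{\frac Nm}\bigg\}.
\]
The same set $J$ works for all dynamics, all discount factors, all
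$\varepsilon\ge0$ and all policies $\pi^T,\pi^L$.
\end{theorem}

The right-hand side never exceeds that of \eqref{eq:HTS}. It can tend to
zero even when the teaching risk of every worldview reachable within the
budget tends to one (Section~\ref{sec:examples}).

\paragraph{Selection of features.}
The teacher looks for a sparse combination of teachable features that is
close to the hidden reward \emph{on every state}. Its weight vector may be
far from $\wh$. She first reduces to $M=8d$ candidate features, in which
the states are represented by vectors $\chi_s$ in the unit ball of $\R^M$.
For real $0<b\le M/4$, let
\begin{equation}\label{eq:Q}
 \eta(b)=\frac1b\sqrt{8M\,\frac{\log(1024Mn/b^2)}{\log(M/b)}},\qquad
 Q_b=\{y\in\R^M:|\ip{y}{\chi_s}|\le\eta(b)\text{ for all }s\}.
\end{equation}
For a unit vector $x\in\R^M$, put $\tau=\sqrt M/b$ and define a random
vector $z=\textsc{Round}_b(x)$ with independent coordinates:
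\begin{itemize}
\item if $|x_i|>b^{-1/2}$, then $z_i=x_i$;
\item otherwise $z_i=\tau\sign(x_i)$ with probability $|x_i|/\tau$, and
$z_i=0$ with the remaining probability.
\end{itemize}
The rounding error $x-z$ is typically long, but it lies close to the set
$Q_b$ of harmless errors. The teacher discards its projection onto $Q_b$
and treats the short remainder in the same way, with half the budget.

\begin{algorithm}[t]
\caption{\textsc{RoundProject}: feature selection by rounding and projection}
\label{alg}
\begin{algorithmic}
\Require Feature map $\phi$, reward vector $w^*$, worldview $A^L$,
teachable features $F$, budget $m$
\State $c\gets F(F^\top F)^{-1}\wh$, and
$\psi_s\gets F\phi(s)/\|F\|$ for $s\in S$
\State Compute $B$ and $c_0$ as in Lemma~\ref{lem:reduce}, and set
$\chi_s\gets B\psi_s$
\For{$j=0,\dots,\lceil\log_4m\rceil-1$, stopping if $c_j=0$}
 \State $b\gets2^{-j}m/10$, and $x\gets c_j/\|c_j\|$
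 \Repeat
  \State $z_j\gets\textsc{Round}_b(x)$
  \State $y_j\gets$ the point of $Q_b$ nearest to $x-z_j$
 \Until{$\|z_j\|_0\le5b$, $\|z_j\|^2\le5M/b$ and $\|x-z_j-y_j\|\le1/4$}
 \State $c_{j+1}\gets\|c_j\|\,(x-z_j-y_j)$
\EndFor
\State \Return the support $J$ of $u=B^\top\sum_j\|c_j\|z_j$
\end{algorithmic}
\end{algorithm}

Each trial in the inner loop succeeds with probability at least $1/2$.
Apart from linear algebra, the algorithm therefore makes one call to the
polynomial-time procedure of \cite{BSS} and solves $O(\log m)$ convex
quadratic programs in expectation. It never simulates the learner.

\paragraph{Optimality.}
A suboptimal demonstration can teach better than an optimal one
\cite{HTS}, so a lower bound has to allow every $\pi^T$. Let
\[
 \Gamma=\min\Big\{H,\;H\Psi+\varepsilon\sqrt{k/m}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Consider coordinate features. Let $n,k,m$ satisfy $1\le m\le d/16$, and let
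$\gamma\in(0,1)$, $\varepsilon\ge0$, $\rho\in[0,1]$ and
$\sigma\in(0,\infty)$. There are an MDP and a worldview with these
parameters such that, for every $J$ with $|J|\le m$ and every $\pi^T$, some
policy $\pi^L$ satisfies
$\|A^L_J(\mu(\pi^T)-\mu(\pi^L))\|\le\varepsilon$ and
\[
 R(\pi^*)-R(\pi^L)\ge\frac1{64}
 \Big(\min\Big\{\Gamma,\frac{\varepsilon}{\sigma}\Big\}+\rho\,\Gamma\Big).
\]
\end{theorem}

Define the \emph{minimax loss} as the value of $R(\pi^*)-R(\pi^L)$ for the
worst instance with the given parameters, the best pair $(J,\pi^T)$ for
that instance, and the worst matching $\pi^L$.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, the minimax loss is
\[
 \Theta\big(\min\{\Gamma,\varepsilon/\sigma\}+\rho\,\Gamma\big),
\]
with absolute implied constants. This order is attained with
$\pi^T=\pi^*$.
\end{corollary}

Thus $\Gamma$ is the correct replacement for the diameter in
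\eqref{eq:HTS}. For example, let $\varepsilon=0$ and $\rho=1$, and ask for
loss at most $\alpha H$, where $0<\alpha<1/64$. If $n=O(k)$, the ratio of
logarithms in $\Psi$ is bounded. Also, $d$ suitable coordinates determine
every vector in the span of $\phi(S)$ and so give loss zero. The worst-case
number of features needed is therefore
\[
 \Theta\big(\min\{d,\sqrt d/\alpha\}\big).
\]
For fixed $\alpha$, it remains $\Theta(\sqrt d)$, with no logarithmic
factor, whenever $n\le k^{O(1)}$.

\section{Examples}\label{sec:examples}

We make two analytical comparisons with \cite{HTS}. Both use coordinate
features, $A^L=0$ and $\varepsilon=0$.

\paragraph{Performance vs.\ teaching risk.}
Let $w^*=(1,\dots,1)/\sqrt k$, and take any MDP with $k\le n\le k^{O(1)}$
and $\Delta\ge H$. Every choice of $m$ features leaves teaching risk
$\sqrt{1-m/k}$. For $m=\lceil k^{3/4}\rceil$, applying \eqref{eq:HTS} to
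the updated worldview gives only $(1-o(1))\Delta$, whichever features are
taught. Theorem~\ref{thm:upper} gives $O(k^{-1/4}\Delta)$.

\paragraph{Comparison of algorithms.}
The algorithm \textsc{TRGreedy} of \cite{HTS} repeatedly teaches the
feature that lowers the teaching risk the most. Let $k$ be even, and let
$w^*$ be proportional to $(2,\dots,2,1,\dots,1)$, with $k/2$ entries of
each kind. Let $a$ be the normalized indicator vector of the second half,
and take the selection MDP with outcomes $\pm a$.

For $m\le k/2$, \textsc{TRGreedy} teaches only features from the first
half, and so does any exact minimizer of the teaching risk. All policies
then look alike to the learner, who can lose
$2H\ip{w^*}{a}=2H/\sqrt5$. Risk minimization can thus need more than $k/2$
features to reach an accuracy that \textsc{RoundProject} reaches with
$O(\sqrt k)$ features in every MDP with polynomially many states.

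\section{Conclusions and Outlook}\label{sec:conclusions}

We sharpened the teaching risk bound for typical worldviews and for
worldviews that a teacher can extend. In the first case, the average loss
under exact matching is at most $\rho^2W$, and this is best possible. In
the second, we determined the minimax loss for coordinate features and
budgets up to $d/16$, and gave an efficient teacher who attains it.

We have not optimized the constant $C$, and we do not know the optimal
dependence on $\kappa$ for general sets of teachable features. Our lower
bounds concern the worst matching policy. It would be interesting to know
whether particular learners, such as those who maximize entropy, can be
taught with fewer features.

\appendix

\section{Proof of Proposition \ref{prop:dual}}

\begin{proof}
For $x\in K$ and $u\in\R^\ell$, let
\[
 \mathcal L(x,u)=\ip{w^*}{\mu(\pi^T)-x}+\varepsilon\|u\|
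 -\ip{u}{A^L(\mu(\pi^T)-x)}.
\]
The infimum over $u$ is $\ip{w^*}{\mu(\pi^T)-x}$ if
$\|A^L(\mu(\pi^T)-x)\|\le\varepsilon$, and $-\infty$ otherwise. Hence
$G(\pi^T)=\max_x\inf_u\mathcal L$. The function $\mathcal L$ is continuous,
affine in $x$ and convex in $u$, and $K$ is compact and convex. Under these
conditions the minimax theorem \cite{Sion} gives
$\max_x\inf_u\mathcal L=\inf_u\max_x\mathcal L$, which is the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:typical}}

\begin{proof}
Write $w=w^*$. The quantities $G$, $W$ and $\Delta$ are invariant under
translations of $K$, so for the upper bounds we assume $0\in K$. Let
$h(z)=\max_{x\in K}\ip{z}{x}$. This function is $\Delta$-Lipschitz and
positively homogeneous, so it is differentiable at almost every point of
the sphere. At such a point, $\nabla h(z)$ is the unique maximizer. Thus
$\mu(\pi^*)=\nabla h(w)$ almost surely. Also $W=2\,\E h(w)$.

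\emph{Expectation.}
We use the certificate $u=2u_0$. Then $(A^L)^\top u-w$ is the reflected
reward $w'=\wv-\wh$. Proposition~\ref{prop:dual} and \eqref{eq:u0} give
\[
 G(\pi^*)\le2\sqrt{1-\rho^2}\,\frac{\varepsilon}{\sigma}+X,
 \qquad X=h(w')-\ip{\nabla h(w)}{w'}.
\]
The vector $w'$ has norm one, and $\ip{w'}{w}=1-2\rho^2=\cos\theta$, where
$\theta=2\arcsin\rho$. Since $w'$ is the image under $O$ of a fixed vector,
we can write $w'=w\cos\theta+v\sin\theta$ with $v=Ov_0$ for a fixed unit
vector $v_0\perp w_0$. So $(w,v)$ is a uniformly random orthonormal pair.
Using $\ip{\nabla h(w)}{w}=h(w)$, we get
\begin{equation}\label{eq:X}
 X=\big(h(w')-h(w)\big)+2\rho^2h(w)-\sin\theta\,\ip{\nabla h(w)}{v}.
\end{equation}
The first term has mean zero because $w$ and $w'$ are both uniform. The
last has mean zero because $\E[v\mid w]=0$. Therefore $\E X=\rho^2W$.

\emph{Tail bound.}
Call $Y$ \emph{$\nu$-subgaussian} if
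$\E e^{\lambda Y}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$. By
H\"older's inequality, these parameters add under sums, even without
independence.

A coordinate of a uniform unit vector in $\R^p$ is symmetric, and its
moment of order $2j$ is
\[
 \frac{(2j-1)!!}{p(p+2)\cdots(p+2j-2)}\le\frac{(2j-1)!!}{p^j}.
\]
It is therefore $p^{-1/2}$-subgaussian. Conditioning on $w$ shows that
$\ip{\nabla h(w)}{v}$ is $\nu$-subgaussian with $\nu=\Delta/\sqrt{k-1}$.

Let $w(t)=w\cos t+v\sin t$. For every $t$, the pair $(w(t),\dot w(t))$ has
the law of $(w,v)$. By Fubini's theorem, almost surely $h$ is
differentiable at $w(t)$ for almost every $t$. For $a\in[0,\pi]$ it follows
that
\[
 h(w(a))-h(w)=\int_0^a\ip{\nabla h(w(t))}{\dot w(t)}\,dt .
\]
By Jensen's inequality, this variable is $a\nu$-subgaussian. An independent
copy of $w$ can be realized as $w(a)$, with a random angle $a\in[0,\pi]$
independent of $(w,v)$. A second application of Jensen's inequality then
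shows that $h(w)-\E h(w)$ is $\pi\nu$-subgaussian.

By \eqref{eq:X}, the variable $X-\E X$ is subgaussian with parameter
\[
 (\theta+2\pi\rho^2+\sin\theta)\,\nu\le(3\pi+2)\rho\nu\le12\rho\nu ,
\]
where we used $\theta\le\pi\rho$ and $\sin\theta\le2\rho$. Chernoff's bound
gives the second claim.

\emph{Sharpness.}
We may assume $\rho>0$. Take $\gamma=1/2$, so that $H=1$. For any
$\zeta\in(0,1)$, there is a selection MDP whose set $K$ lies in the unit
ball and contains the concentric ball of radius $1-\zeta$. Then $W\le2$.
Also $\ip{w}{\mu(\pi^*)}\ge1-\zeta$, so $\|\mu(\pi^*)-w\|\le\sqrt{2\zeta}$.

Fix $t\in(0,2)$. We have $\|w-t\wh\|^2=1-t(2-t)\rho^2<1$. For $\zeta$ small
enough, independently of $O$, the point $\mu(\pi^*)-t\wh$ therefore lies in
$K$. It matches $\pi^*$ exactly and loses $t\rho^2$. Hence
$\E\,G(\pi^*)/W\ge t\rho^2/2$, and we let $t\to2$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

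We use three published results. Below, $Z$ is a standard Gaussian vector.
\begin{enumerate}
\item[(F1)] \emph{Spectral sparsification} \cite[Theorem 3.1, with
parameter $4$]{BSS}. If $\sum_iv_iv_i^\top$ is the identity on an
$r$-dimensional Euclidean space, one can compute in polynomial time weights
$\omega_i\ge0$, at most $4r$ of them nonzero, with
$I\preceq\sum_i\omega_iv_iv_i^\top\preceq9I$.
\item[(F2)] \emph{\v{S}id\'ak's inequality} \cite{Sid}. For finitely many
vectors $\chi_s$ and $t>0$,
\[
 \Pr\big(|\ip{Z}{\chi_s}|\le t\text{ for all }s\big)
 \ge\prod_s\Pr\big(|\ip{Z}{\chi_s}|\le t\big).
\]
\item[(F3)] \emph{Talagrand's transportation inequality} \cite{Tal}. If a
law has relative entropy $D$ with respect to the law of $Z$, there is a
coupling of $Z$ with a vector $Y$ of that law such that
$\E\|Z-Y\|^2\le2D$. Taking the law of $Z$ conditioned on a set $Q$ gives
\[
 \E\dist(Z,Q)^2\le2\log\frac1{\Pr(Z\in Q)}.
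\]
\end{enumerate}

Let $c$ and $\psi_s$ be as in Algorithm~\ref{alg}. The $n$ vectors $\psi_s$
lie in the unit ball of $\R^N$ and span a space of dimension at most $d$.
Since $\cF$ spans $\R^k$, we have $d\le N$. Recall that $M=8d\le8n$.

\begin{lemma}[Reduction to $M$ candidates]\label{lem:reduce}
One can compute a matrix $B\in\R^{M\times N}$ with at most one nonzero
entry per row, and a vector $c_0\in\R^M$, such that for all $s$,
\[
 \|B\|\le\sqrt{2N/d},\qquad\|B\psi_s\|\le1,\qquad\|c_0\|\le3\|c\|,\qquad
 \ip{c_0}{B\psi_s}=\ip{c}{\psi_s}.
\]
\end{lemma}

\begin{proof}
Partition $\{1,\dots,N\}$ into $d$ groups of size at most $2N/d$. Let $V$
be spanned by the $\psi_s$ and the indicator vectors of the groups, so that
$\dim V\le2d$. Apply (F1) to the orthogonal projections of the standard
basis vectors onto $V$. This gives at most $M$ nonzero weights with
\[
 \|x\|^2\le\sum_i\omega_ix_i^2\le9\|x\|^2\qquad(x\in V).
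\]
Taking $x$ to be the indicator vector of a group shows that
$\omega_i\le18N/d$ for all $i$.

Let $Bx$ list the numbers $\sqrt{\omega_i}\,x_i/3$ with $\omega_i>0$,
padded with zeros. Then $\|B\|\le\sqrt{2N/d}$, and
$\|x\|/3\le\|Bx\|\le\|x\|$ on $V$. The functional $Bx\mapsto\ip{c}{x}$, for
$x\in V$, is thus well defined on $BV$ and has norm at most $3\|c\|$. Let
$c_0\in BV$ represent it.
\end{proof}

\begin{lemma}[Biased coins]\label{lem:coin}
Let $0<p\le1/2$, let $g$ be a standard Gaussian variable, and let
$\xi=\mathbf 1\{g>a\}$, where $\Pr(g>a)=p$. Then
$\xi-p=r\,\E[g\mid\xi]$ for a number $0<r\le\sqrt{2/\log(1/p)}$.
\end{lemma}

\begin{proof}
Put $\lambda=\E[g\mid g>a]=e^{-a^2/2}/(p\sqrt{2\pi})$, and note that
$\lambda>a\ge0$. Since $\E g=0$, we have
$\E[g\mid\xi]=\lambda(\xi-p)/(1-p)$. So $r=(1-p)/\lambda\le1/\lambda$.
Using $\log y\le y/e$, we obtain
\[
 \log\frac1p=\frac{a^2}2+\frac12\log(2\pi\lambda^2)
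 \le\Big(\frac12+\frac\pi e\Big)\lambda^2\le2\lambda^2. \qedhere
\]
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Let $0<b\le M/4$, let $x\in\R^M$ be a unit vector, and let
$z=\textsc{Round}_b(x)$. With probability at least $1/2$,
\[
 \|z\|_0\le5b,\qquad\|z\|^2\le5M/b,\qquad\dist(x-z,Q_b)\le1/4 .
\]
\end{lemma}

\begin{proof}
At most $b$ coordinates satisfy $|x_i|>b^{-1/2}$. For the others, write
$z_i=\tau\sign(x_i)\xi_i$, where the $\xi_i$ are independent Bernoulli
variables with means
\[
 p_i=|x_i|/\tau\le\sqrt{b/M}\le1/2 .
\]
We have $\sum_ip_i\le\sqrt M/\tau=b$. By Markov's inequality,
$\sum_i\xi_i\le4b$ with probability at least $3/4$. On that event,
$\|z\|_0\le5b$ and $\|z\|^2\le1+4b\tau^2\le5M/b$.

Next we compare $x-z$ with a Gaussian vector. Put
$\beta=2\tau/\sqrt{\log(M/b)}$. Take independent standard Gaussians
$g_i,g_i'$ for $i\le M$, and generate each $\xi_i$ with $p_i>0$ from $g_i$
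as in Lemma~\ref{lem:coin}. Since $\log(1/p_i)\ge\frac12\log(M/b)$, there
are deterministic $r_i\in[-1,1]$ with
\[
 x_i-z_i=\beta r_i\,\E[g_i\mid\xi].
\]
Here $\xi$ denotes the family of all coins, and $r_i=0$ for coordinates
that are not random. The variables $Z_i=r_ig_i+\sqrt{1-r_i^2}\,g_i'$ form a
standard Gaussian vector, and $x-z=\beta\,\E[Z\mid\xi]$. The squared
distance to a convex set is convex, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \E\dist(x-z,Q_b)^2\le\beta^2\,\E\dist(Z,Q_b/\beta)^2 .
\end{equation}

Let $t=\eta(b)/\beta$. By \eqref{eq:Q}, $b\le M/4$ and $M\le8n$, we have
\[
 e^{-t^2/2}=\frac{b^2}{1024Mn}\le\frac12 .
\]
Since $\|\chi_s\|\le1$, each event $|\ip{Z}{\chi_s}|>t$ has probability at
most $e^{-t^2/2}$. By (F2),
\[
 \Pr(Z\in Q_b/\beta)\ge(1-e^{-t^2/2})^n\ge\exp(-2ne^{-t^2/2}).
\]
Combine this with (F3), \eqref{eq:jensen} and $\beta^2\le4M/b^2$ to get
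\[
 \E\dist(x-z,Q_b)^2\le\frac{4M}{b^2}\cdot4n\cdot\frac{b^2}{1024Mn}
 =\frac1{64}.
\]
The distance therefore exceeds $1/4$ with probability at most $1/4$. A
union bound finishes the proof.
\end{proof}

\begin{lemma}[Sparse approximation]\label{lem:sparse}
The vector $u$ computed by Algorithm~\ref{alg} satisfies
\[
 \|u\|_0\le m,\qquad\|u\|\le170\sqrt{N/m}\,\|c\|,\qquad
 \max_s|\ip{c-u}{\psi_s}|\le1803\,\Psi\,\|c\| .
\]
\end{lemma}

\begin{proof}
Let $b_j=2^{-j}m/10$. Then $b_j\le M/4$, so every round terminates almost
surely by Lemma~\ref{lem:round}. By construction,
\[
 c_j=\|c_j\|(z_j+y_j)+c_{j+1},\qquad\|c_j\|\le4^{-j}\|c_0\| .
\]
With $z=\sum_j\|c_j\|z_j$, this gives
\begin{equation}\label{eq:telescope}
 c_0-z=\sum_j\|c_j\|y_j+c_{\mathrm{end}},\qquad
 \|c_{\mathrm{end}}\|\le\|c_0\|/m\le\Psi\|c_0\| .
\end{equation}
The stopping conditions imply $\|z\|_0\le\sum_j5b_j\le m$ and
\[
 \|z\|\le\|c_0\|\sum_{j\ge0}4^{-j}2^{j/2}\sqrt{400d/m}
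 \le40\sqrt{d/m}\,\|c_0\| .
\]
Since $u=B^\top z$, Lemma~\ref{lem:reduce} yields the first two claims.

For the third, observe that
\[
 b^2\eta(b)^2=8M\Big(2+\frac{\log(1024n/M)}{\log(M/b)}\Big)
\]
is nondecreasing in $b$, because $1024n\ge M$. Hence
$\eta(b_j)\le2^j\eta(b_0)$. Since $m\le d\le n$ and $\log819200<14$,
\[
 \eta(b_0)=\frac{80}{m}\sqrt{d\,\frac{\log(819200\,dn/m^2)}{\log(80d/m)}}
 \le80\sqrt{14}\,\Psi\le300\,\Psi .
\]
Using $y_j\in Q_{b_j}$ in \eqref{eq:telescope}, we conclude that
\[
 |\ip{c-u}{\psi_s}|=|\ip{c_0-z}{\chi_s}|
 \le\Big(300\sum_{j\ge0}2^{-j}+1\Big)\Psi\|c_0\|\le1803\,\Psi\|c\|.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $v=\mu(\pi^T)-\mu(\pi^L)$. The hypothesis gives
$\|A^Lv\|\le\varepsilon$ and $\|(Fv)_J\|\le\varepsilon$, where the
subscript denotes restriction to $J$. By \eqref{eq:u0},
\[
 |\ip{\wv}{v}|=|\ip{u_0}{A^Lv}|\le\sqrt{1-\rho^2}\,\varepsilon/\sigma .
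\]
For the hidden part, we always have $|\ip{\wh}{v}|\le\rho\Delta$. We also
have $F^\top c=\wh$ and $\|c\|\le\rho/\sigma(F)$. Since $u$ is supported on
$J$, inequality \eqref{eq:state} and Lemma~\ref{lem:sparse} give
\begin{align*}
 |\ip{\wh}{v}|
 &\le|\ip{u}{Fv}|+|\ip{F^\top(c-u)}{v}|\\
 &\le\varepsilon\|u\|+2H\|F\|\max_s|\ip{c-u}{\psi_s}|\\
 &\le\rho\bigg(\frac{170\,\varepsilon}{\sigma(F)}\sqrt{\frac Nm}
 +3606\,\kappa H\Psi\bigg).
\end{align*}
Adding the two parts proves the bound. The algorithm does not use the
dynamics, $\gamma$, $\varepsilon$ or the policies, which gives the last
assertion.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:hard}
Under the assumptions of Theorem~\ref{thm:lower}, there are a selection MDP
with at most $n$ states, a unit vector $a\in\R^k$ and a number
$g\ge\Gamma/16$ such that:
\begin{enumerate}
\item[(i)] the last coordinate vanishes on $a$ and on $K$;
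\item[(ii)] $0\le\ip{a}{x}\le g$ on $K$, and the value $g$ is attained;
\item[(iii)] for every $J$ with $|J|\le m$ and every $x\in K$, some
$x'\in K$ satisfies $\|(x-x')_J\|\le\varepsilon/2$ and $\ip{a}{x'}\le g/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We give two constructions that satisfy (i)--(iii).

\emph{First construction.}
Let $\Lambda=\log(en/m)/\log(ed/m)\ge1$, so that $\Psi=\sqrt{d\Lambda}/m$.
Put
\[
 t=\min\{m,\lfloor\Lambda\rfloor\},\qquad
 q=\lfloor d/(2m)\rfloor\ge8,\qquad r=\lfloor m/t\rfloor,\qquad p=rqt .
\]
Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $qm/2\le p\le qm$.
Hence
\[
 \max\{4m,\,d/8\}\le p\le d/2 .
\]
Split the first $p$ coordinates into $r$ blocks of size $qt$. Let $a$ be
the normalized indicator vector of these $p$ coordinates, and let
$\zeta=\min\{1,\sqrt{tp}/(2m)\}$. The outcomes are the \emph{goal}
$\zeta a$ and the \emph{decoys} $\mathbf 1_U/\sqrt t$. Here $U$ ranges over
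all subsets of a single block with $|U|\le t$, including the empty set. All
outcomes lie in the unit ball, and (i) holds.

We count the states. If $t=1$, there are $p\le n/2$ nonzero decoys. If
$t\ge2$, their number is at most
\[
 r\sum_{j\le t}\binom{qt}{j}\le m(eq)^t
 \le\frac m4\Big(\frac{ed}{m}\Big)^{\Lambda}=\frac{en}4 .
\]
There are three further states: the start, the goal and the zero decoy.
Since $n\ge16$, the total is at most $n$.

Every decoy $y$ satisfies $0\le\ip{a}{y}\le\sqrt{t/p}$. From
$p\ge4m\ge4t$ we get both $\sqrt{t/p}\le1/2$ and
$\sqrt{t/p}\le\sqrt{tp}/(4m)$. So $\ip{a}{y}\le\zeta/2$, and (ii) holds
with $g=H\zeta$.

Now fix $J$. Partition its intersection with each block into sets of size
at most $t$, using at most $m/t+r\le2m/t$ sets in total. Give each
corresponding decoy the weight $\zeta\sqrt{t/p}$. The total weight is at
most $2m\zeta/\sqrt{tp}\le1$, and we put the remaining weight on the zero
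decoy. This mixture agrees with the goal on all coordinates in $J$.

Given $x\in K$, write $x/H$ as a mixture of outcomes and replace the goal
by the mixture just constructed. The resulting point $x'\in K$ uses only
decoys and satisfies $x'_J=x_J$. This proves (iii).

If $t=m$, then $\zeta=1$. Otherwise $t\ge\Lambda/2$, and $p\ge d/8$ gives
$\sqrt{tp}/(2m)\ge\Psi/8$. In both cases
$g\ge\frac18\min\{H,H\Psi\}$.

\emph{Second construction.}
Let $a$ be the normalized indicator vector of the first $k-1$ coordinates,
and let
\[
 g=\min\Big\{H,\frac\varepsilon2\sqrt{\frac{k-1}m}\Big\}
 \ge\frac18\min\Big\{H,\varepsilon\sqrt{\frac km}\Big\}.
\]
Take the outcomes $0$ and $(g/H)a$. Then (i) and (ii) hold. Every $x\in K$
has $\|x_J\|\le g\sqrt{m/(k-1)}\le\varepsilon/2$, so (iii) holds with
$x'=0$.

The larger of the two values of $g$ is at least $\Gamma/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
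Take the MDP of Lemma~\ref{lem:hard}, and add unreachable states until it
has exactly $n$ states. We build two instances from it. Each has a
worldview with one row, singular value $\sigma$ and teaching risk $\rho$.

In the first instance, let
\[
 w^*=\rho a+\sqrt{1-\rho^2}\,e_k,\qquad A^L=\sigma e_k^\top .
\]
By (i), $A^L$ vanishes on $K$. Given $J$ and $\pi^T$, apply (iii) to
$x=\mu(\pi^T)$. This gives a matching policy whose loss against $\pi^*$ is
at least $\rho g/2\ge\rho\Gamma/32$.

In the second instance, let
\[
 w^*=a,\qquad A^L=\sigma\big(\sqrt{1-\rho^2}\,a+\rho e_k\big)^\top ,
\]
and multiply all feature vectors by
$\lambda=\min\{1,\varepsilon/(2\sigma g)\}$. Write
$\mu(\pi^T)=\lambda x$ with $x$ in the unscaled set $K$, and take $x'$ from
(iii). By (i) and (ii),
$|A^L(\lambda x-\lambda x')|\le\sigma\lambda g\le\varepsilon/2$. Together
with (iii), this gives
$\|A^L_J(\lambda x-\lambda x')\|\le\varepsilon$. A policy with feature
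expectations $\lambda x'$ loses at least
\[
 \frac{\lambda g}2=\frac12\min\Big\{g,\frac{\varepsilon}{2\sigma}\Big\}
 \ge\frac1{32}\min\Big\{\Gamma,\frac\varepsilon\sigma\Big\}.
\]

Choose the instance with the larger lower bound. That bound is at least the
average of the two, as claimed.
\end{proof}

\section{Proof of Corollary \ref{cor:minimax}}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, the
teacher demonstrates $\pi^*$. We may assume $C\ge2$. Since $\Delta\le2H$,
the minimum in Theorem~\ref{thm:upper} is at most $C\Gamma$.

If $\varepsilon/\sigma\le\Gamma$, that theorem gives loss at most
$\varepsilon/\sigma+C\rho\Gamma$. Otherwise the teacher runs
Algorithm~\ref{alg} with the zero worldview in place of $A^L$. A policy
that matches in $A^L_J$ also matches on the taught features alone, so the
loss is at most $C\Gamma$. In both cases it is at most
$C(\min\{\Gamma,\varepsilon/\sigma\}+\rho\Gamma)$.
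\end{proof}

\end{document}
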